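\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ph}{\widehat{P}}
\newcommand{\Qh}{\widehat{Q}}
\newcommand{\ph}{\widehat{p}}
\newcommand{\pt}{\widetilde{p}}
\newcommand{\tauh}{\widehat{\tau}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Lcal}{\mathcal{L}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Ucal}{\mathcal{U}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\als}{\alpha_{\star}}
\newcommand{\bs}{b_{\star}}
\newcommand{\gu}{\overline{g}}
\newcommand{\gl}{\underline{g}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
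\newtheorem{remark}{Remark}

\title{Context tree estimation without mixing assumptions:\\ oracle inequality and exact minimax exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We estimate, from one trajectory of length $n$ and in stationary Kullback loss, a source whose transition probabilities are at least $\eps$. No mixing, continuity or ergodicity is assumed. We prove an oracle inequality over all finite context trees, in which a tree with $N$ leaves costs $N^{\Gamma}/n^{1-\delta}$ for any $\delta>0$. The exponent $\Gamma$ is explicit and cannot be lowered.

We then consider sources that have a context tree with at most $N$ leaves, of any depth. Their worst mixing time is $N^{\gamma+o(1)}$, for a second explicit exponent $\gamma$. We determine the exponent of their minimax risk at every polynomial sample size, and we show that a BIC estimator attains it. In particular, $N^{\max(1,\gamma)+o(1)}$ observations are necessary and sufficient to learn such a source. On a binary alphabet, this number is $N^{1+o(1)}$ if and only if $\eps\geq(2-\sqrt3)/4$.
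\end{abstract}

\noindent{\small{\bf Keywords and phrases:} Context trees, Oracle inequalities, Minimax risk, Mixing time, BIC, Renewal words.}

\section{Introduction}

Context trees, which go back to Rissanen \cite{Ri83}, describe a source by listing the pieces of the past that matter for the next symbol. The natural measure of complexity of such a model is its number $N$ of leaves. It can be exponentially smaller than the number of states of the corresponding Markov chain. The identification of the tree is well understood \cite{BW99,CT06,GL11}, and in data compression the redundancy of a tree model is controlled by $N$ alone \cite{WST95}.

Lerasle and Garivier \cite{LG11} proposed to judge an estimated tree by its Kullback loss under the stationary law of the source. They compared this loss with the best tradeoff between bias and variance. Their motivation was that context trees approximate every stationary source. Their oracle inequality, however, rests on a concentration condition, which they check for geometrically $\phi$-mixing processes, and it holds beyond a sample size that depends on the source. In their conclusion, they ask whether the mixing assumption can be weakened, and which mixing properties context tree sources have by nature.

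The obstacle is the following. A context may be frequent under the stationary law and yet absent from the sample, because the source has several phases and the trajectory stays in one of them. Existing results deal with this in three ways. Some assume a spectral gap, a mixing rate or a continuity condition \cite{BO17,GL11,RST96,WK21}. Some measure the error along the observed trajectory \cite{ALR24,HJW23}, where no unseen phase appears. Others give data-dependent bounds for the contexts that were seen \cite{APS14}. None of these says how many observations are needed to learn a source with $N$ contexts.

This paper answers that question, and the two questions of \cite{LG11}, under the single assumption that all transition probabilities are at least $\eps$. The starting point is a counting argument. Fewer than $N$ words of each length occur inside the internal nodes of a tree with $N$ leaves. After any other word, the contexts no longer depend on what came before. Such renewal words have length of order $\ln N$, so every phase produces them at a polynomial rate. Most of the work consists in finding the right exponents.

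Our first result is an oracle inequality for all stationary sources satisfying this assumption, including sources with a phase transition \cite{BK93}. The bias is measured by the continuity rates used in \cite{LG11}, and the variance term is essentially $N^{\Gamma}/n$. We prove that no smaller exponent is possible. We also prove that no exponent at all is possible with the Kullback bias.

Our second result concerns sources with at most $N$ contexts. They mix in time $N^{\gamma+o(1)}$ whatever their depth, and this is sharp. Their minimax risk at sample size $n=N^{\nu}$ is
\[
N^{o(1)}\min\Big\{1,\ \frac{N^{\max(1,\als(\nu))}}{n}\Big\},
\]
where $\als$ is an explicit convex nonincreasing function with $\als(\gamma)=\gamma$. Thus the sample complexity is the maximum of the dimension and of the mixing time. A bound based on the mixing time alone would give their product.

The closest earlier work is that of Sk\'orski \cite{Sk26}, on binary Markov chains of order $d$ under the same assumption. He shows that estimating \emph{all} transitions takes of order $\eps^{-d}\ln d$ observations when $\eps>1/5$. He also obtains the sharp $d$-step contraction coefficient and studies the majority chain, which gives our exponent $\gamma$ in the case of complete binary trees. Like him, we control visits through the oscillation of expected occupation times. His bounds are exponential in the depth, which can be of order $N$, and they do not concern the Kullback risk. Regeneration at distinguished words was used in \cite{Ga11}, and uniqueness and mixing for infinite trees are studied in \cite{CCNPP20,FGP20}. To our knowledge, the bounds in terms of $N$, the minimax exponents and the oracle inequality are new.

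Section \ref{s.not} fixes the notation. Section \ref{s.gen} treats arbitrary stationary sources, and Section \ref{s.tree} treats context tree sources. All proofs are in the appendix.

\section{Notation}\label{s.not}

Let $A$ be an alphabet with $m\geq2$ letters, two of which are called $0$ and $1$. Fix $\eps\in(0,1/m)$ and let $\lambda=1-(m-1)\eps$. Let $\Delta$ be the set of probabilities on $A$ with all entries at least $\eps$. For $i\in A$, its vertex $p_i$ gives mass $\lambda$ to $i$ and $\eps$ to the other letters. We write $H$ for the entropy and $\kl$ for the Kullback divergence, and we set
\[
h=H(p_0),\qquad D=\kl(p_0,p_1)=(\lambda-\eps)\ln(\lambda/\eps).
\]
By convexity, $H(p)\geq h$ and $\kl(p,q)\leq D$ for all $p,q\in\Delta$.

Words $u,v,w$ and pasts $x,y\in A^{-\mathbb N}$ are written with the most recent letter on the right. For a probability $p$ on $A$, $p(w)$ is the product of the probabilities of the letters of $w$. For a transition kernel $P$, $\P_x$ is the law of the process generated by $P$ from the past $X_{-\infty}^0=x$, and $P(u|x)=\P_x(X_1^{|u|}=u)$. A stationary law $\mu$ is \emph{compatible} with $P$ if $P$ is a version of its conditional probabilities. We do not ask $\mu$ to be ergodic or unique. The symbols $\P,\E$ without subscript refer to a sample drawn from $\mu$. The loss of a kernel $Q$ is, as in \cite{LG11},
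\[
K_\mu(P,Q)=\int\kl\big(P(\cdot|x),Q(\cdot|x)\big)\,d\mu(x).
\]

\begin{definition}
A tree $\tau$ is a finite set of words, called leaves, such that every past $x$ has exactly one suffix $x_\tau$ in $\tau$, called its context. Let $N(\tau)$ be the number of leaves. The internal nodes are the proper suffixes of the leaves. A word is a \emph{renewal word} if it is not a factor of any internal node.
\end{definition}

A kernel $Q$ \emph{has tree} $\tau$ if $Q(\cdot|x)$ depends only on $x_\tau$. Its \emph{size} is the number of leaves of its smallest tree. An estimator has size at most $s$ if all the kernels it may return have size at most $s$. The continuity rate of $P$ at $w$ and the bias of $\tau$ are
\[
\rho(w)=\max_{a\in A}\sup_{x,y}|P(a|xw)-P(a|yw)|,\qquad B_\mu(\tau)=\sum_{w\in\tau}\mu(w)\rho(w)^2 .
\]
Up to a factor $m$, $B_\mu(\tau)$ is the quantity $\|\epsilon\|_\tau^2$ of \cite[Appendix C]{LG11}. It is used there to bound the Kullback bias
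\[
K_\mu(P,\overline P_\tau)=\min\{K_\mu(P,Q):Q\text{ has tree }\tau\}.
\]
The letters $C,c$ denote positive constants that may change from line to line. They depend only on $m$, $\eps$ and the exponents fixed in the statement, and never on the source.

\section{General approach}\label{s.gen}

\subsection{Assumption and exponents}

Our only assumption is condition (GC) of \cite{LG11}:
\begin{equation}\label{GC}\tag{\textbf{GC}}
P(\cdot|x)\in\Delta\quad\text{for every past }x.
\end{equation}

\begin{definition}
A pair $(\alpha,\nu)\in[0,\infty)^2$ is \emph{admissible} if some probability $r$ on $A$ satisfies
\[
\kl(r,p_0)\leq\alpha H(r),\qquad\kl(r,p_1)\leq\nu H(r).
\]
Let $\als(\nu)$ be the smallest $\alpha$ such that $(\alpha,\nu)$ is admissible. Define $\Gamma$ and $\gamma>0$ by
\[
\Gamma=1+\frac Dh,\qquad 2(\lambda\eps)^{\frac1{2(1+\gamma)}}+(m-2)\,\eps^{\frac1{1+\gamma}}=1 .
\]
\end{definition}

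The function $\als$ is Hoeffding's tradeoff \cite{Ho65} between the two error exponents of a test of $p_0$ against $p_1$, with the cost of the test counted in leaves rather than in observations. By Lemma \ref{l.exp}, it is convex and nonincreasing, $\als(\gamma)=\gamma$, and $\als(\nu)=0$ for $\nu\geq\Gamma-1$. When $m=2$, we have $\gamma=-\log_2(2\sqrt{\eps(1-\eps)})$ and the following values.
\begin{center}
\begin{tabular}{c|cccc}
$\eps$&$0.4$&$0.25$&$0.1$&$0.01$\\\hline
$\gamma$&$0.03$&$0.21$&$0.74$&$2.33$\\
$\Gamma$&$1.12$&$1.98$&$6.41$&$81.4$
\end{tabular}
\end{center}

\subsection{Two estimators}

Let $d_n=\lceil2\ln n/\ln(1/\lambda)\rceil$. For $|w|\leq d_n$, let $Z_n(w)$ be the number of times $t\in[d_n,n)$ such that $X_1^t$ ends with $w$. Let $\ph(a|w)$ be the proportion of these times at which $X_{t+1}=a$, and let
\[
r_n(w)=\sqrt{\frac{\ln(2n^2m^{d_n+2})}{2Z_n(w)}} .
\]
If $Z_n(w)=0$, we take $\ph(\cdot|w)$ uniform and $r_n(w)=\infty$. Let $\Pi$ be the Euclidean projection onto $\Delta$.

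The first estimator goes down the tree, and changes its current value only when a confidence interval forces it to. Set $\pt(a|\emptyset)=\ph(a|\emptyset)$. For a letter $b$, let $\pt(a|bw)$ be the point of the interval $\ph(a|bw)\pm r_n(bw)$ nearest to $\pt(a|w)$. Then
\[
\Ph_n(\cdot|xw)=\Pi\,\pt(\cdot|w),\qquad w\in A^{d_n}.
\]
Unseen words change nothing, so $\Ph_n$ has size at most $1+mnd_n$ and is computed in $O(n\ln n)$ operations. It is a variant of the rules of \cite{Le90,GN97}. A rule of the same family was used for context trees in \cite{BO17}.

The second estimator is of BIC type, as in \cite{CT06,LG11}. Let $\tauh$ minimize
\[
\sum_{w\in\tau}Z_n(w)H\big(\ph(\cdot|w)\big)+c_0N(\tau)\ln n
\]
over all trees of depth at most $d_n$, where $c_0=c_0(m,\eps)$ is a large enough constant. Set $\Ph_n^{\mathrm{BIC}}(\cdot|x)=\Pi\,\ph(\cdot|x_{\tauh})$.

\begin{proposition}\label{p.loc}
Assume \eqref{GC} and let $\mu$ be compatible with $P$. For every past $x$, the following holds with $\P_x$-probability at least $1-1/n$. For every tree $\tau$ with $N(\tau)\leq n$,
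\begin{equation}\label{e.loc}
K_\mu(P,\Ph_n)\leq C\Big\{B_\mu(\tau)+\frac1n+\sum_{w\in\tau,\,|w|\leq d_n}\mu(w)\Big(1\wedge\frac{\ln n}{Z_n(w)}\Big)\Big\}.
\end{equation}
If $P$ has tree $\tau$, the same bound holds for $\Ph_n^{\mathrm{BIC}}$ with $(\ln n)^2$ in place of $\ln n$.
\end{proposition}

\begin{remark}
If the leaves are typical in the sense of \cite{LG11}, then $Z_n(w)$ is of order $n\mu(w)$ and the last term is of order $N(\tau)\ln n/n$. Under \eqref{GC} alone, typicality may fail. The rest of the paper is about this last term.
\end{remark}

\subsection{A coverage result}

The next proposition replaces typicality. Whatever the current past, the near future covers the stationary law up to a polynomial factor, outside a mass controlled by the bias.

\begin{proposition}\label{p.cov}
Assume \eqref{GC}. Let $\beta>\Gamma$, $\ell\geq1$ and $N(\tau)\leq n$. There is an integer $L\leq C\ln n$ such that, for every past $x$ and every $w\in\tau$ with $|w|\leq d_n$,
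\[
\mu(w)\leq Ce^{\ell}N(\tau)^{\beta-1}(\ln n)\,\P_x\big(w\text{ occurs in }X_1^L\big)+e_x(w),
\]
where $e_x(w)\geq0$ and $\sum_we_x(w)\leq C(\ln n/\ell)^2B_\mu(\tau)+1/n$.
\end{proposition}

\subsection{The oracle inequality}

\begin{theorem}\label{t.oracle}
Let $\beta>\Gamma$. Let $P$ satisfy \eqref{GC}, let $\mu$ be any compatible stationary law, and let $x$ be any past. For all $n\geq3$ and $\ell\in[1,\ln n]$, with $\P_x$-probability at least $1-C/n$,
\begin{equation}\label{e.or1}
K_\mu(P,\Ph_n)\leq C\inf_\tau\Big\{\Big(\frac{\ln n}{\ell}\Big)^2B_\mu(\tau)+e^{\ell}\,\frac{N(\tau)^\beta(\ln n)^3}{n}\Big\},
\end{equation}
where the infimum is over all finite trees. In particular, for every $\delta\in(0,1)$, with $\P_x$-probability at least $1-C/n$,
\begin{equation}\label{e.or2}
K_\mu(P,\Ph_n)\leq C\inf_\tau\Big\{B_\mu(\tau)+\frac{N(\tau)^\Gamma}{n^{1-\delta}}\Big\}.
\end{equation}
\end{theorem}

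\begin{remark}
Integrating in $x$ gives the result for a stationary sample. If $P$ has several stationary laws, the sample may come from one of them while the loss is computed under another.
\end{remark}

Neither the exponent $\Gamma$ nor the form of the bias can be improved.

\begin{theorem}\label{t.Gamma}
Let $\beta<\Gamma$. There is $c>0$ such that the following holds for $n$ large. For every estimator $\Qh$ of size at most $\exp(n^c)$, there are a stationary ergodic Markov chain of finite order satisfying \eqref{GC} and a tree $\tau$ such that
\[
B_\mu(\tau)+\frac{N(\tau)^\beta}{n}\leq n^{-c}\qquad\text{and}\qquad\P\big(K_\mu(P,\Qh)\geq c\big)\geq\frac13 .
\]
If $B_\mu(\tau)$ is replaced by $K_\mu(P,\overline P_\tau)$, the same holds for every $\beta<\infty$.
\end{theorem}

\begin{remark}
Some bound on the size is needed in any lower bound for this loss. An unrestricted kernel could ignore the sample and learn $P$ from the infinite past at which it is evaluated. A tree whose leaves all occur in the sample has at most $n$ leaves.
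\end{remark}

\section{Application to context tree sources}\label{s.tree}

Let $\Mcal_N$ be the set of kernels of size at most $N$ that satisfy \eqref{GC}. There is no constraint on the depth. Each of these kernels has a unique stationary law $\mu$.

\subsection{Mixing properties}

Let
\[
\bar\phi(t)=\sup_{x,y}\big\|\P_x(X_{t+1}^\infty\in\cdot)-\P_y(X_{t+1}^\infty\in\cdot)\big\|_{\mathrm{TV}},\qquad t_{\mathrm{mix}}(P)=\min\{t:\bar\phi(t)\leq1/2\}.
\]
The $\phi$-mixing coefficients of $\mu$ satisfy $\phi_{t+1}\leq\bar\phi(t)$.

\begin{theorem}\label{t.mix}
Let $\beta>\gamma$. Every $P\in\Mcal_N$ satisfies $\bar\phi(t)\leq2\exp(-ct/N^\beta)$ for all $t$. Moreover, as $N\to\infty$,
\[
\sup_{P\in\Mcal_N}t_{\mathrm{mix}}(P)=N^{\gamma+o(1)} .
\]
\end{theorem}

\subsection{Minimax risk}

\begin{theorem}\label{t.up}
Let $(\alpha_0,\nu_0)$ be admissible. Let $\nu>\nu_0$ and $\alpha>\alpha_0$, with $\alpha\geq1$. For all $N$, all $n\geq N^\nu\vee2$, all $P\in\Mcal_N$ and every past $x$, with $\P_x$-probability at least $1-C/n$,
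\[
K_\mu(P,\Ph_n^{\mathrm{BIC}})\leq C\,\frac{N^\alpha(\ln n)^5}{n}.
\]
The same holds for $\Ph_n$.
\end{theorem}

\begin{theorem}\label{t.low}
Let $\nu>0$ and $0<\beta<1\vee\als(\nu)$. There is $c>0$ such that the following holds for $N$ large and $n\leq N^\nu$. For every estimator $\Qh$ of size at most $\exp(N^c)$, some $P\in\Mcal_N$ satisfies
\[
\P\Big(K_\mu(P,\Qh)\geq c\Big(1\wedge\frac{N^\beta}{n}\Big)\Big)\geq\frac12 .
\]
\end{theorem}

Let $\mathcal R(N,n)=\inf_{\Qh}\sup_{P\in\Mcal_N}\E K_\mu(P,\Qh)$, where the infimum is over the estimators of size at most $(nN)^2$. The loss of our estimators never exceeds $D$, and $\als$ is continuous on $(0,\infty)$. The two theorems therefore give the main result of this section.

\begin{corollary}\label{c.minimax}
For every $\nu>0$,
\[
\lim_{N\to\infty}\frac{-\ln\mathcal R(N,\lceil N^\nu\rceil)}{\ln N}=\big(\nu-\max\{1,\als(\nu)\}\big)_+ ,
\]
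and the BIC estimator attains this exponent. The minimax risk tends to $0$ if $\nu>1\vee\gamma$, and it is bounded away from $0$ if $\nu<1\vee\gamma$.
\end{corollary}

\begin{remark}
We have $\gamma\leq1$ if and only if $2(\lambda\eps)^{1/4}+(m-2)\sqrt\eps\geq1$. For $m=2$, this reads $\eps\geq(2-\sqrt3)/4\simeq0.067$. When $\gamma<1$, Theorem \ref{t.up} applies with $\alpha=\nu=1$. The risk of the BIC estimator is then at most $CN(\ln n)^5/n$ on $\Mcal_N$, for all $N$ and all $n\geq2$.
\end{remark}

\begin{remark}
When $\gamma>1$, there are three regimes. Below $n=N^\gamma$, a phase of constant mass can stay hidden. Above $n=N^{\als(1)}$, the rate is the parametric rate $N/n$. In between, the worst source has a phase that is entered about once every $n$ steps and lasts about $N^{\als(\nu)}$ steps. In that range, the minimax risk decreases faster than $1/n$.
\end{remark}

\section{Conclusion}

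A lower bound on the transition probabilities is enough for the oracle approach to context trees. The mixing assumption can be dropped at the price of a power of the number of leaves. We determined this power for arbitrary stationary sources and for context tree sources. In the second case, and when $\gamma\leq1$, the price disappears at the level of exponents.

We did not optimize the logarithmic factors, and the results on $\Mcal_N$ are sharp only up to $N^{o(1)}$. Both estimators use the value of $\eps$. It would be useful to know whether the slope algorithm studied in \cite{LG11} still calibrates the BIC constant correctly before the source has mixed.

\appendix

\section{Proofs in the general case}

Lemmas \ref{l.ren}--\ref{l.mcd}, which are used throughout, are in Appendix \ref{a.tools}. The loss of our estimators is at most $D$. In the upper bounds we may therefore assume that $n$ is large and that the trees have at most $n$ leaves.

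\subsection{Proof of Proposition \ref{p.loc}}

Let $I(w,a)=[\inf_yP(a|yw),\sup_yP(a|yw)]$. Let $Y$ be the sum of $\mathbf 1_{X_{t+1}=a}-P(a|X_{-\infty}^t)$ over the times $t$ counted by $Z_n(w)$. Hoeffding's lemma gives $\E_x\exp(sY-s^2Z_n(w)/8)\leq1$ for all real $s$. Hence $\P_x(|Y|\geq y,\,Z_n(w)=z)\leq2e^{-2y^2/z}$. By a union bound over $w$, $a$ and $z$, with probability at least $1-1/n$,
\begin{equation}\label{e.ci}
\text{each interval }\ph(a|w)\pm r_n(w)\text{ meets }I(w,a).
\end{equation}
We work on this event. Recall that $\kl(p,q)\leq\|p-q\|_2^2/\eps$ when $q\in\Delta$, and that $\Pi$ is a contraction.

Let $|w|\leq d_n$, and let $I'$ be $I(w,a)$ enlarged by $2r_n(w)$ on each side. Then $\pt(a|w)\in I'$. By \eqref{e.ci}, the interval of each extension $vw$ meets $I(vw,a)\subset I'$. The projection of a point of $I'$ onto an interval that meets $I'$ stays in $I'$. So $\pt(a|vw)\in I'$ for all $v$, and for every past $y$,
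\[
\kl\big(P(\cdot|yw),\Ph_n(\cdot|yw)\big)\leq D\wedge\frac m\eps\big(\rho(w)+2r_n(w)\big)^2 .
\]
The leaves longer than $d_n$ have total mass at most $n\lambda^{d_n}\leq1/n$. This gives \eqref{e.loc}.

Now let $P$ have tree $\tau$. When a leaf $v$ is refined into leaves $u$, the first term of the BIC criterion decreases by
\[
\sum_uZ_n(u)\,\kl\big(\ph(\cdot|u),\ph(\cdot|v)\big)=\min_p\sum_uZ_n(u)\,\kl\big(\ph(\cdot|u),p\big).
\]
Let $w\in\tau$ with $|w|\leq d_n$. Suppose that $w$ is an internal node of $\tauh$, with $i\geq2$ leaves below it. By \eqref{e.ci} with $p=P(\cdot|w)$, pruning at $w$ raises the first term by at most $Ci\ln n$. It lowers the penalty by $c_0(i-1)\ln n$, which is a contradiction if $c_0>2C$. So $w$ has a suffix $v\in\tauh$.

Making $w$ a leaf adds at most $md_n$ leaves to $\tauh$. Hence $Z_n(w)\,\kl(\ph(\cdot|w),\ph(\cdot|v))\leq c_0md_n\ln n$. Pinsker's inequality and \eqref{e.ci} give $\|\ph(\cdot|v)-P(\cdot|w)\|_2^2\leq C(\ln n)^2/Z_n(w)$, and we conclude as before. \qed

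\subsection{Proof of Proposition \ref{p.cov}}

Write $N=N(\tau)$. Fix $\delta\in(0,h/2)$ with $(D+\delta)/(h-2\delta)\leq\beta-1$. Let $k=k_0\vee\lceil\ln N/(h-2\delta)\rceil$, where $k_0$ is a large constant. Say that $u\in A^k$ is \emph{good after $y$} if it is a renewal word and $P(u|y)\leq e^{k(D+\delta)}P(u|x)$.

Let $U\in A^k$ have law $P(\cdot|y)$. Both $-\ln P(U|y)$ and $\ln(P(U|y)/P(U|x))$ are sums of $k$ bounded terms. The conditional means of these terms are at least $h$ in the first sum and at most $D$ in the second. By Azuma's inequality, with probability at least $1-2e^{-ck}$,
\[
P(U|y)\leq e^{-k(h-\delta)}\qquad\text{and}\qquad P(U|y)\leq e^{k(D+\delta)}P(U|x).
\]
By Lemma \ref{l.ren}, the non-renewal words that satisfy the first inequality have total probability at most $Ne^{-k(h-\delta)}\leq e^{-\delta k}$. For $k_0$ large, $U$ is therefore good with probability at least $1-e^{-c_1k}$, for a constant $c_1>0$.

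Let $I=\lceil\ln n/(c_1k)\rceil$ and $L=Ik+d_n$, so that $L\leq C\ln n$. Let $Y$ have law $\mu$. For $0\leq i<I$, let $E_i$ be the event that $Y_{ik+1}^{ik+k}$ is good after $Y_{-\infty}^{ik}$. With probability at least $1-1/n$, one of the $E_i$ occurs. Let
\[
O=\Big\{\sum_{t=0}^{L-1}\rho\big((Y_{-\infty}^t)_\tau\big)\leq\eps\ell\Big\}.
\]
By the Markov and Cauchy--Schwarz inequalities, $\P(O^c)\leq L^2B_\mu(\tau)/(\eps\ell)^2$. Let $e_x(w)$ be the probability that $(Y_{-\infty}^L)_\tau=w$ and that $O\cap\bigcup_iE_i$ fails. The bound on $\sum_we_x(w)$ follows.

On $E_i\cap O$, write $y=Y_{-\infty}^{ik}$ and $z=Y_{ik+1}^L$. The first $k$ letters of $z$ form a renewal word. Each later letter of $z$ therefore has the same context $v$, whether $z$ is read after $y$ or after $x$. The ratio of its two transition probabilities is at most $1+\rho(v)/\eps$. Hence $P(z|y)\leq\Lambda P(z|x)$, where
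\[
\Lambda=e^{k(D+\delta)+\ell}\leq Ce^\ell N^{\beta-1}.
\]
Condition on $y$, and sum over the words $z$ that satisfy this inequality and end with $w$. Since $|z|\geq d_n\geq|w|$,
\[
\P\big(E_i\cap O\cap\{(Y_{-\infty}^L)_\tau=w\}\big)\leq\Lambda\,\P_x\big(w\text{ occurs in }X_1^L\big).
\]
It remains to sum over the $I\leq C\ln n$ values of $i$. \qed

\subsection{Proof of Theorem \ref{t.oracle}}

The infimum is deterministic, so it is enough to treat one tree $\tau$, with $N\leq n$ leaves. Cut $X_{d_n+1}^{n-1}$ into $q\geq cn/\ln n$ blocks of length $L$. Let $x_i$ be the past before the $i$th block. By Lemma \ref{l.mart}, with probability at least $1-1/n$, every $w\in\tau$ with $|w|\leq d_n$ satisfies
\[
\sum_{i=1}^q\P_{x_i}\big(w\text{ occurs in }X_1^L\big)\leq2Z_n(w)+4\ln n .
\]
Averaging Proposition \ref{p.cov} over the $x_i$ gives
\[
\mu(w)\leq Ce^\ell N^{\beta-1}\frac{(\ln n)^2}{n}\big(Z_n(w)+\ln n\big)+\frac1q\sum_ie_{x_i}(w).
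\]
Insert this into \eqref{e.loc}. Since $(Z_n(w)+\ln n)(1\wedge\ln n/Z_n(w))\leq2\ln n$, we obtain \eqref{e.or1}. For \eqref{e.or2}, take $\beta=\Gamma+\delta/3$ and $\ell=(\delta/3)\ln n$. \qed

\section{Proofs for context tree sources}

In this appendix, $P\in\Mcal_N$ has a tree $\tau$ with at most $N$ leaves. Let
\[
k=\lceil C_0\ln(2N)\rceil,\qquad\bs=4(k+1)N .
\]
We choose $C_0$ so large that $k_1=\lceil(m/\eps)\ln\bs\rceil$ satisfies $N\lambda^{k-k_1}\leq1/2$. Let $\Scal$ be the set of renewal words of length at most $k$ that have no renewal word as a proper prefix. By Lemma \ref{l.ren}, $|\Scal|\leq mkN$.

\subsection{Contraction at each scale}

Say that a sequence $(g_t)_{t\geq0}$ of functions of the past is \emph{harmonic} if
\[
g_{t+1}(x)=\sum_aP(a|x)g_t(xa)
\]
and if, for each renewal word $u$, the value $g_t(xu)=:g_t(u)$ does not depend on $x$. Such functions depend on finitely many letters. Their maximum $\gu_t$ is nonincreasing in $t$, and their minimum $\gl_t$ is nondecreasing. Let $V_t=\osc(g_t)=\gu_t-\gl_t$.

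The next lemma expresses a dichotomy. At a cost polynomial in $b$, two copies of the source either merge or spread over about $b$ different words.

\begin{lemma}\label{l.osc}
Let $(\alpha_0,\nu_0)$ be admissible, $\alpha_1>\alpha_0$ and $\nu_1>\nu_0$. There is a constant $C_1\geq2$ such that the following holds. For every harmonic sequence and every $b\in[1,\bs]$, with $\kappa=1/(C_1b^{\alpha_1})$,
\begin{equation}\label{e.osc}
V_{t+k}\leq(1-\kappa)V_t+b^{\nu_1-\alpha_1}\big(\gl_{t+k}-\gl_t\big)+\frac{4\kappa}{b}\sum_{v\in\Scal}\big(g_{t+k-|v|}(v)-\gl_t\big).
\end{equation}
When $b=\bs$, the last term can be omitted.
\end{lemma}

\begin{proof}
Let $x$ maximize and $y$ minimize $g_{t+k}$. Define a law $R$ on sequences by $R(ua)=R(u)r_u(a)$, where $r_u$ is given by Lemma \ref{l.exp}(c) for $p=P(\cdot|xu)$ and $q=P(\cdot|yu)$. Stop the sequence at its first prefix $u$ that is a renewal word or satisfies $R(u)\leq1/b$. The stopped words form a complete prefix code $\Ucal$. Since $r_u\geq\eps/m$, each $u\in\Ucal$ satisfies
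\[
|u|\leq\lceil(m/\eps)\ln b\rceil\leq k_1,\qquad R(u)\geq\eps/(mb).
\]

Under $R$, the quantities $\ln(R(u)^{1+\alpha_0}/P(u|x))$ and $\ln(R(u)^{1+\nu_0}/P(u|y))$ are supermartingales along the sequence, with bounded increments. Indeed, their drifts are $\kl(r_u,p)-\alpha_0H(r_u)$ and $\kl(r_u,q)-\nu_0H(r_u)$. Apply Chebyshev's inequality to their martingale parts. Both quantities are then at most $C\sqrt{\ln(2b)}$ on a set $\Ucal'\subset\Ucal$ with $R(\Ucal')\geq1/2$. For a suitable $C_1$, every $u\in\Ucal'$ therefore satisfies
\[
P(u|x)\geq\frac{4R(u)}{C_1b^{\alpha_1}},\qquad P(u|y)\geq\frac{4R(u)}{C_1b^{\nu_1}} .
\]

Write $g(xu)$ for $g_{t+k-|u|}(xu)$, and likewise with $y$. These values lie in $[\gl_t,\gu_t]$. By harmonicity,
\[
\gu_t-\gu_{t+k}=\sum_{u\in\Ucal}P(u|x)\big(\gu_t-g(xu)\big),\qquad\gl_{t+k}-\gl_t=\sum_{u\in\Ucal}P(u|y)\big(g(yu)-\gl_t\big).
\]
Consequently,
\begin{equation}\label{e.sum}
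\frac{C_1b^{\alpha_1}}4(\gu_t-\gu_{t+k})+\frac{C_1b^{\nu_1}}4(\gl_{t+k}-\gl_t)\geq\sum_{u\in\Ucal'}R(u)\big[V_t-g(xu)+g(yu)\big].
\end{equation}
The bracket is nonnegative, and it equals $V_t$ when $u$ is a renewal word.

Suppose that $u$ is not a renewal word, and continue it up to length $k$ under $\P_{xu}$. The result fails to be a renewal word with probability at most $N\lambda^{k-k_1}\leq1/2$. Otherwise, it has a unique prefix $v\in\Scal$, and $v$ extends $u$. Hence
\[
g(xu)-g(yu)\leq g(xu)-\gl_t\leq\frac{V_t}2+\sum_{v\in\Scal,\ v\text{ extends }u}\big(g_{t+k-|v|}(v)-\gl_t\big).
\]
For such $u$ we have $R(u)\leq1/b$, and each $v$ extends at most one $u\in\Ucal$. The right side of \eqref{e.sum} is therefore at least
\[
\frac{V_t}4-\frac1b\sum_{v\in\Scal}\big(g_{t+k-|v|}(v)-\gl_t\big).
\]
Since $\gu_t-\gu_{t+k}\leq V_t-V_{t+k}$, this proves \eqref{e.osc}.

When $b=\bs$, the non-renewal words of $\Ucal$ have total $R$-mass at most $(k+1)N/\bs=1/4$. The renewal words of $\Ucal'$ then already contribute $V_t/4$ to \eqref{e.sum}.
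\end{proof}

\subsection{Proof of Theorem \ref{t.mix}}

The pair $(\gamma,\gamma)$ is admissible. Apply the lemma with $\alpha_1=\nu_1\in(\gamma,\beta)$ and $b=\bs$. Inequality \eqref{e.sum} then reads $C_1\bs^{\alpha_1}(V_t-V_{t+k})\geq V_t$. Since $k\bs^{\alpha_1}\leq CN^\beta$, every harmonic sequence satisfies
\begin{equation}\label{e.decay}
V_t\leq2V_0\exp(-ct/N^\beta).
\end{equation}
By Lemma \ref{l.ren}, $g_t(x)=\P_x(X_{t+1}^\infty\in E)$ is harmonic for every event $E$. This proves the upper bound.

For the lower bound, apply Lemma \ref{l.test} with $\alpha=\nu=\gamma$, $s=1/2$ and $M=cN/\ln N$. Let $P(\cdot|x)=p_i$ when $x$ has label $i$. Then $P\in\Mcal_N$ if $c$ is small. Start from a past whose letters are i.i.d.\ with law $p_i$. The process remains i.i.d.\ until the first time its label differs from $i$. The label at time $t+L$ is therefore $i$ with probability at least $1-C(t+L+1)M^{-\gamma}\ln M$. This label is a function of $X_{t+1}^{t+L}$. Hence $\bar\phi(t)>1/2$ for $t\leq cM^\gamma/\ln M$ and $N$ large. \qed

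\subsection{Occupation times}

For $w\in\tau$, let $f_t^w(x)=\P_x((X_{-\infty}^t)_\tau=w)$. This sequence is harmonic, and each $f_t^w$ has $\mu$-mean $\mu(w)$. By \eqref{e.decay}, the series
\[
\Gcal_w=\sum_{t\geq0}\big(f_t^w-\mu(w)\big)
\]
converges, and $\osc(\Gcal_w)\leq CN^{\gamma+1}$. Summing a bound of this kind over the leaves would lose a factor $N$. The next lemma avoids the loss by using all the scales $b$.

\begin{lemma}\label{l.green}
Let $\alpha_1,\nu_1$ be as in Lemma \ref{l.osc}. There are numbers $W(w)\geq0$ such that
\[
\osc(\Gcal_w)\leq W(w)+Ck^3\bs^{\nu_1}\mu(w),\qquad\sum_{w\in\tau}W(w)\leq Ck^4N\big(1\vee\bs^{\alpha_1-1}\big).
\]
\end{lemma}

\begin{proof}
Let $T_0=C_2k^2$, where $C_2$ is a large integer. Let $T_i=2^iT_0$ and $b_i=2^{i/\alpha_1}$. Let $i_\star\leq Ck$ be the first index with $b_i\geq\bs$. We split the series into the ranges $[0,T_0)$, $[T_i,2T_i)$ for $0\leq i<i_\star$, and $[T_{i_\star},\infty)$. The first part has oscillation at most $T_0$.

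For $i<i_\star$, take $g_t=\sum_{s=t}^{t+T_i-1}f_s^w$, which satisfies $0\leq\gl_t\leq T_i\mu(w)$. Iterate \eqref{e.osc} with $b=b_i$ at $t=0,k,\ldots,T_i-k$. The increments of $\gl_t$ telescope, and we obtain
\[
\osc\Big(\sum_{T_i\leq s<2T_i}f_s^w\Big)\leq T_ie^{-C_2k/C_1}+T_0b_i^{\nu_1}\mu(w)+\frac4{b_i}\sum_{v\in\Scal}\sum_{s<2T_i}f_s^w(v).
\]
The first term is at most $T_0$ if $C_2$ is large. Since $\sum_wf_s^w=1$, the sum over $w$ of the last term is
\[
8T_0|\Scal|\,b_i^{\alpha_1-1}\leq Ck^3N\big(1\vee\bs^{\alpha_1-1}\big).
\]

For the last range, take $g_t=\sum_{s\geq t}(f_s^w-\mu(w))$. Then $g_{t+k}\leq g_t+k\mu(w)$, so $\gl_{t+k}-\gl_t\leq k\mu(w)$. Iterating \eqref{e.osc} with $b=\bs$ gives
\[
\osc\big(g_{T_{i_\star}}\big)\leq CN^{\gamma+1}e^{-C_2k/C_1}+C_1k\bs^{\nu_1}\mu(w).
\]
The first term is at most $1$ if $C_2$ is large. We add up all the parts, and let $W(w)$ be the sum of the terms that are not proportional to $\mu(w)$.
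\end{proof}

\subsection{Proof of Theorem \ref{t.up}}

Choose $\alpha_1\in(\alpha_0,\alpha)$ and $\nu_1\in(\nu_0,\nu)$, and let $T=\lfloor n/(288\ln n)\rfloor$. Call a leaf $w$ \emph{regular} if $\osc(\Gcal_w)\leq T\mu(w)/2$.

Since $N^\nu\leq n$, the factor $Ck^3\bs^{\nu_1}$ in Lemma \ref{l.green} is at most $T/4$ for $n$ large. A leaf that is not regular therefore has $\mu(w)\leq4W(w)/T$. As $\alpha\geq1$, these leaves have total mass at most $CN^\alpha(\ln n)^5/n$.

Let $w$ be regular with $|w|\leq d_n$. Let $Y$ be the number of times $t\in[0,T)$ at which the context is $w$. For every past $y$,
\[
\E_yY=T\mu(w)+\Gcal_w(y)-\E_y\Gcal_w(X_{-\infty}^T)\in\big[\tfrac12T\mu(w),\tfrac32T\mu(w)\big].
\]
Conditioning on the first visit of each pair gives $\E_yY^2\leq3T\mu(w)\,\E_yY$. By the Paley--Zygmund inequality, $\P_y(Y\geq T\mu(w)/4)\geq1/24$.

The range $[d_n,n)$ contains at least $144\ln n$ disjoint blocks of length $T$. By Lemma \ref{l.mart}, with probability at least $1-n^{-2}$, at least $\ln n$ of them contain $T\mu(w)/4$ visits or more. In that case $Z_n(w)\geq cn\mu(w)$. With probability at least $1-1/n$, the regular leaves therefore contribute at most $CN(\ln n)^2/n$ to the bound of Proposition \ref{p.loc}. \qed

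\section{Proofs of the lower bounds}

In this appendix, $\eta>0$ is a small constant, and $j\to\infty$. The constants $C$ do not depend on $\eta$, whereas the constants $c$ may. The terms $o(1)$ are uniform in $\theta$, $\zeta$, $\xi$ and $Q$ below. We write $S_t=X_{t-j+1}^t$ and $q_\xi=(1-\xi)p_0+\xi p_1$.

\subsection{A family of kernels that cannot be guessed}

Let $i=\lceil\eta j\rceil$. Let $G_0$ be the set of words of length $j$ whose letter frequencies are within $2\eta$ of $p_0$ and that do not contain the run $1^i$. Define $G_1$ by exchanging $0$ and $1$. These two sets are disjoint for small $\eta$. Every $z\in G_0$ satisfies $|\ln p_0(z)+jh|\leq C\eta j$ and $p_1(z)\leq e^{-j(D-C\eta)}p_0(z)$. Hence
\begin{equation}\label{e.typ}
|G_0|=|G_1|\leq e^{j(h+C\eta)},\qquad p_1(G_0)=p_0(G_1)\leq e^{-j(D-C\eta)}.
\end{equation}

Let $\zeta\in(0,\eta]$. For $\theta\in\{0,1\}^{G_0}$, let $Q_\theta$ be the kernel of order $j$ equal to $q_{\zeta\theta_z}$ at $z\in G_0$, and to $p_0$ elsewhere. Let $\pi_\theta$ be its stationary law. We have $(1-\eta)p_0\leq Q_\theta\leq e^{\eta/\eps}p_0$, and the following two facts.
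\begin{itemize}
\item[(F1)] From any past, $j$ letters generated by $Q_\theta$ form a word of $G_0$ with probability at least $1-e^{-cj}$. This follows from Azuma's inequality and from the bound $j\lambda^i$ on the probability of a run.
\item[(F2)] From any past, the law of $X_{t+1}^\infty$ under $Q_\theta$ is within $o(1)$ of $\pi_\theta$ in total variation when $t\geq T_1=\lceil e^{3\eta j}\rceil$. Indeed, two copies can be made to agree on $j$ consecutive letters with probability at least $(1-\eta)^j$.
\end{itemize}

Let $d=\lceil e^{\eta j}\rceil$, let $Q$ be a kernel of finite size, and let $v\in A^d$. Set $\psi_{\theta,Q}(v)=0$ if $v$ is an internal node of the smallest tree of $Q$. Otherwise, set
\[
\psi_{\theta,Q}(v)=1\wedge\Big(\frac{Q(1|v)-Q_\theta(1|v)}{\zeta(\lambda-\eps)}\Big)^2 .
\]
We view $\psi_{\theta,Q}$ as a function of the last $d$ letters of the past, and we let $\Lcal(\theta,Q)=\int\psi_{\theta,Q}\,d\pi_\theta$. By Pinsker's inequality, every source satisfies
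\begin{equation}\label{e.pinsker}
K_\mu(P,Q)\geq2\zeta^2(\lambda-\eps)^2\int\psi_{\theta,Q}(x)\,\mathbf 1_{P(\cdot|x)=Q_\theta(\cdot|x)}\,d\mu(x).
\end{equation}

\begin{lemma}\label{l.key}
There is a constant $C_3$ such that the following holds for $j$ large, with $J=e^{j(h-C_3\eta)}$. Let $\bar\omega$ be a probability on $A^n$, and let $\omega_\theta\leq e^{J/2}\bar\omega$ be measures indexed by $\theta$. For every estimator $\Qh$ of size at most $\exp(e^{\eta j/2})$, there is $\theta$ such that
\[
\omega_\theta\big(\Lcal(\theta,\Qh)\leq1/8\big)\leq e^{-J/2}.
\]
\end{lemma}

\begin{proof}
Fix a kernel $Q$ of that size, and let $\theta$ be uniform. It is enough to show that $\Lcal(\theta,Q)\leq1/8$ with probability at most $e^{-J}$. The lemma then follows by integrating with respect to $\bar\omega$.

Run $Q_\theta$ up to time $t_\star=T_1+d$, from a past whose letters are i.i.d.\ with law $p_0$. Let $F(\theta)$ be the mean of $\psi_{\theta,Q}(X_{T_1+1}^{t_\star})$. By (F2), $F(\theta)=\Lcal(\theta,Q)+o(1)$.

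Consider the event that $S_{t_\star}\in G_0$, that $S_{t_\star}\neq S_t$ for $0\leq t<t_\star$, and that the last $d$ letters do not form an internal node of $Q$. It fails with probability at most
\[
e^{-cj}+t_\star\lambda^j+\exp(e^{\eta j/2})\lambda^d=o(1).
\]
On this event, the likelihood of the trajectory does not involve the coordinate $\theta_{S_{t_\star}}$. That coordinate is thus conditionally uniform. Since $(1\wedge y^2)+(1\wedge(y-1)^2)\geq1/2$ for all real $y$, the mean of $F$ is at least $1/4-o(1)$.

Changing $\theta_z$ changes $F$ by at most the probability that $S_t=z$ for some $t\in[0,t_\star]$. This probability is at most $(t_\star+1)e^{\eta j/\eps}p_0(z)$. The sum of the squares of these bounds over $z\in G_0$ is at most $e^{-j(h-C\eta)}$. Lemma \ref{l.mcd} concludes the proof.
\end{proof}

We will use the following domination. Consider the event that $P(\cdot|X_{-\infty}^t)\neq q_\xi$ for at most $n_0$ times $t\in[0,n)$. The law of $X_1^n$ restricted to this event is at most $\eps^{-n_0}q_\xi^{\otimes n}$. Let $\bar\omega$ give the same mass to each possible vector of letter counts, and be uniform given these counts. Then
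\begin{equation}\label{e.dom}
\eps^{-n_0}q_\xi^{\otimes n}\leq\eps^{-n_0}(n+1)^m\,\bar\omega\qquad\text{for all }\xi\in[0,1].
\end{equation}

\subsection{Proof of Theorem \ref{t.Gamma}}

Take $\zeta=\eta$ and $j=\lceil\ln n/(h+D-C_4\eta)\rceil$, with $C_4$ large. Define two kernels of order $j$:
\[
P^1_\theta=\begin{cases}Q_\theta&\text{on }G_0,\\p_1&\text{elsewhere,}\end{cases}\qquad\qquad P^0_\theta=\begin{cases}p_1&\text{on }G_1,\\Q_\theta&\text{elsewhere.}\end{cases}
\]
They agree on $G_0\cup G_1$. Let $\mu^1,\mu^0$ be their stationary laws. We first show that
\begin{equation}\label{e.rare}
\mu^1(G_0)+\mu^0(G_1)\leq e^{-j(D-C\eta)}.
\end{equation}
Call $t$ an \emph{entrance} if $S_t\in G_0$ and the $j-i$ preceding states are outside $G_0$. The last $j-i$ letters are then generated by $p_1$. Under $\mu^1$, a given time is thus an entrance with probability at most $\eps^{-i}p_1(G_0)$. If a run $1^i$ ends at time $s$, then $S_s,\ldots,S_{s+j-i}$ are outside $G_0$, so the next visit to $G_0$ is an entrance. Let $T_2=ij^2\lceil\eps^{-i}\rceil\leq e^{C\eta j}$. With probability at least $1-e^{-j^2}$, such a run ends in $[-T_2,0]$. Hence
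\[
\mu^1(G_0)\leq e^{-j^2}+(T_2+1)\eps^{-i}p_1(G_0).
\]
The same argument applies to $\mu^0(G_1)$, with an extra factor $e^{\eta j/\eps}$. Together with \eqref{e.typ}, this gives \eqref{e.rare}.

The chains with kernels $P_\theta^0$ and $Q_\theta$ can be coupled until the first visit to $G_1$. By \eqref{e.rare} and (F1), $\mu^0(G_0)\geq1-e^{-cj}$. In the same way, $\mu^1(G_1)\geq1-e^{-cj}$. By (F2), the laws of $d$ consecutive letters under $\mu^0$ and $\pi_\theta$ are at distance at most $(T_1+d)\mu^0(G_1)+o(1)=o(1)$.

Let $(P,\mu)$ be the stationary Markov chain of order $n+d$ that agrees with $(\mu^0+\mu^1)/2$ on words of length $n+d+1$. Each $P(\cdot|x)$ is a convex combination of $P^0_\theta(\cdot|x)$ and $P^1_\theta(\cdot|x)$. So \eqref{GC} holds, the chain is ergodic, and $\rho=0$ on $G_0\cup G_1$. The smallest tree $\tau$ containing $G_0\cup G_1$ satisfies
\[
N(\tau)\leq e^{j(h+C\eta)},\qquad B_\mu(\tau)\leq e^{-cj}.
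\]
Since $\beta h<h+D$, the first claim of the theorem holds for small $\eta$.

By \eqref{e.pinsker}, $K_\mu(P,Q)\geq c(\Lcal(\theta,Q)-o(1))$ for every $Q$. Under $\mu^1$, the mean number of visits to $G_0$ during the sample is at most $ne^{-j(D-C\eta)}$. This is $o(J/j)$ if $C_4$ is large. Let $\omega_\theta$ be the law of $X_1^n$ under $\mu^1$, restricted to the event that there are at most $J/j$ visits. It has mass $1-o(1)$, and Lemma \ref{l.key} applies by \eqref{e.dom}. The law of the sample under $\mu$ is at least $\omega_\theta/2$. For some $\theta$, we therefore have $\Lcal(\theta,\Qh)>1/8$ with probability at least $1/2-o(1)$.

For the last statement, replace $\mu^0$ by $\pi_\theta$, and $\mu^1$ by the i.i.d.\ law $p_1$. Take $j=\lfloor c'\ln n\rfloor$, with $c'$ so small that $N(\tau)^\beta\leq\sqrt n$. The kernel $P_\theta^1$ has tree $\tau$. By convexity of $\kl$,
\[
K_\mu(P,\overline P_\tau)\leq K_\mu(P,P^1_\theta)\leq\frac D2\big(1-\pi_\theta(G_0)+p_1(G_0)\big)\leq e^{-cj}.
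\]
We conclude as above, with $\omega_\theta=p_1^{\otimes n}$. \qed

\subsection{Proof of Theorem \ref{t.low}}

It is enough to treat two cases:
\[
\text{(A) }\ \beta<1,\qquad\qquad\text{(B) }\ \nu\geq\gamma\ \text{ and }\ 1<\beta<\als(\nu).
\]
Indeed, $\beta$ may be increased. If $\nu<1$, case (A) with an exponent in $(\nu,1)$ gives a constant lower bound. If $1\leq\nu<\gamma$, so does case (B) with $\gamma$ in place of $\nu$ and an exponent in $(\nu,\gamma)$.

\paragraph{Case (A).} Take $P=Q_\theta$ and $j=\lfloor\ln N/(h+C\eta)\rfloor$, with $C$ so large that $Q_\theta\in\Mcal_N$. For small $\eta$, we have $N^\beta=o(J)$. Let $\zeta^2=\eta^2(1\wedge N^\beta/n)$. Under $\pi_\theta$, the law of each letter given the previous letters of the sample is $q_\xi$ for some $\xi\leq\zeta$. The ratio $\pi_\theta(X_1^n)/p_0(X_1^n)$ thus has mean at most $(1+C\zeta^2)^n\leq\exp(CN^\beta)$ under $\pi_\theta$. It is at most $e^{J/2}$ with probability $1-o(1)$. Apply Lemma \ref{l.key} to the restriction of $\pi_\theta$ to this event, and then use \eqref{e.pinsker}.

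\paragraph{Case (B).} By Lemma \ref{l.exp}(b), there is a non-admissible pair $(\alpha',\nu')$ with $\alpha'>\beta$ and $\nu'>\nu$. Note that $\beta<\gamma\leq\nu$. Let $T=\lfloor N^\beta\rfloor$. An estimator may ignore observations, so we can assume that $T\leq n\leq N^\nu$.

Let $M=N^{1-C_5\eta}$, $j=\lfloor\ln M/h\rfloor$ and $\zeta=\eta$. Then $J\geq M^{1-C\eta}$. Consider the tree $\tau_M$, its depth $L$ and the labels given by Lemma \ref{l.test} for $(\alpha',\nu')$. For $\xi\in[0,1]$, let
\[
P_{\theta,\xi}(\cdot|x)=\begin{cases}Q_\theta(\cdot|x)&\text{if $x$ has label }0,\\q_\xi&\text{if $x$ has label }1.\end{cases}
\]
By \eqref{e.typ}, this kernel has size at most $M^{1+C\eta}$. It belongs to $\Mcal_N$ if $C_5$ is large.

Let $L_0=\lceil(1+\nu')\ln M/\ln(1/\eps)\rceil$, so that $p_1(0^{L_0})\leq M^{-1-\nu'}$. The pair $(0,D/h)$ is admissible, so $1+\nu'<(h+D)/h\leq\ln\eps/\ln\lambda$. Hence, for large $M$,
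\[
p_0(0^{L_0})=\lambda^{L_0}\geq M^{-1+c_1},
\]
where $c_1\in(0,1)$ does not depend on $\eta$. Thus $0^{L_0}$ is a renewal word of $\tau_M$, and a past that ends with it has label $0$. From now on, $\eta$ is small in terms of $c_1$, $\alpha'-\beta$ and $\nu'-\nu$.

\emph{Step 1: label $0$ soon leads to $0^{L_0}$.} Appending the letter $0$ preserves label $0$. From a past with label $0$, the next $L_0$ letters are therefore all $0$ with probability at least $((1-\eta)\lambda)^{L_0}\geq M^{-1+c_1/2}$. Let $n_0=M^{1-c_1/3}$. Consider the event that more than $n_0$ times $t\in[0,n)$ have label $0$, while $0^{L_0}$ does not occur in $X_1^n$. Its probability is at most
\[
\big(1-M^{-1+c_1/2}\big)^{n_0/L_0-1}=o(1).
\]

\emph{Step 2: after $0^{L_0}$, the label stays $0$ for a time $T$.} Run $Q_\theta$ from a past that ends with $0^{L_0}$. The label at time $t$ is a function of $0^{L_0}X_1^t$, and it depends on at most $L$ letters. We compare with the i.i.d.\ law $p_0$ and use Lemma \ref{l.test}. For $t\geq L$, the label is $1$ with probability at most $Ce^{\eta L/\eps}M^{-\alpha'}\ln M$. For $t<L$, the same bound holds with an extra factor $\lambda^{-L_0}\leq M$. The sum over $t\leq T$ is at most
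\[
M^{C\eta-\alpha'}(LM+T)=o(1),
\]
because $\alpha'>\beta>1$. With probability $1-o(1)$, the chain $P_{\theta,\xi}$ thus keeps label $0$ and coincides with the chain $Q_\theta$ during $T$ steps.

\emph{Step 3: choice of $\xi$.} Let $\Psi_\theta(\xi)$ be the stationary probability that $0^{L_0}$ occurs in $X_1^n$. It is continuous in $\xi$. When $\xi=0$, each letter is $0$ with conditional probability at least $(1-\eta)\lambda$. Since $n\geq M$, we get $\Psi_\theta(0)=1-o(1)$.

When $\xi=1$, start from a past whose letters are i.i.d.\ with law $p_1$, and let $\nu''=(\nu+\nu')/2$. By Lemma \ref{l.test}, with probability $1-o(1)$, no label $0$ appears during $3N^{\nu''}$ steps. Since $\nu''>\gamma$, Theorem \ref{t.mix} shows that the process is within $o(1)$ of its stationary law after $N^{\nu''}$ steps. Hence $\Psi_\theta(1)=o(1)$.

We choose $\xi=\xi(\theta)$ such that $\Psi_\theta(\xi)=1/4$, and we set $P=P_{\theta,\xi(\theta)}$.

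\emph{Step 4: the hidden phase has mass of order $T/n$ at least.} By stationarity and a union bound, an occurrence of $0^{L_0}$ ends in $[-T,-T/2]$ with probability at least $cT/n$. Apply Step 2 and (F2) at the first such time, noting that $T/2\geq T_1+d$. By \eqref{e.pinsker}, for every $Q$,
\[
K_\mu(P,Q)\geq c\,\frac Tn\big(\Lcal(\theta,Q)-o(1)\big).
\]

\emph{Step 5: the sample says little about $\theta$.} By Steps 1 and 3, with probability at least $3/4-o(1)$, at most $n_0$ times $t\in[0,n)$ have label $0$. Let $\omega_\theta$ be the law of $X_1^n$ restricted to this event. We have $n_0+\ln n=o(J)$. By \eqref{e.dom}, Lemma \ref{l.key} applies even though $\xi$ depends on $\theta$. For some $\theta$, we therefore have $\Lcal(\theta,\Qh)>1/8$ with probability at least $3/4-o(1)$. Step 4 concludes the proof. \qed

\section{Technical tools}\label{a.tools}

\subsection{Renewal words}

\begin{lemma}\label{l.ren}
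A tree $\tau$ has fewer than $N(\tau)$ non-renewal words of each length. If $u$ is a renewal word, then $(xuv)_\tau$ does not depend on the past $x$, for any word $v$.
\end{lemma}

\begin{proof}
Suffixes of internal nodes are internal. A factor of an internal node is therefore a prefix of an internal node. There are $(N(\tau)-1)/(m-1)$ internal nodes, and each has at most one prefix of a given length. If $u$ is a renewal word, then $uv$ is not internal, so it has a leaf as a suffix.
\end{proof}

\subsection{Admissible pairs}

For $s\in[0,1]$, let $\sigma_s\geq1$ be the number such that $R_s=(p_0^sp_1^{1-s})^{1/\sigma_s}$ is a probability on $A$.

\begin{lemma}\label{l.exp}
For $\alpha,\nu\geq0$, the following are equivalent.
\begin{itemize}
\item[(a)] The pair $(\alpha,\nu)$ is admissible.
\item[(b)] For all $s\in[0,1]$, $1+s\alpha+(1-s)\nu\geq\sigma_s$.
\item[(c)] For all $p,q\in\Delta$, some probability $r\geq\eps/m$ satisfies $\kl(r,p)\leq\alpha H(r)$ and $\kl(r,q)\leq\nu H(r)$.
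\end{itemize}
The function $\als$ is finite, convex and nonincreasing. It satisfies $\als(\gamma)=\gamma$ and $\als(D/h)=0$.
\end{lemma}

\begin{proof}
Clearly (c) implies (a). If $r$ is as in (a), then $H(r)>0$ and
\[
0\leq\sigma_s\kl(r,R_s)=s\,\kl(r,p_0)+(1-s)\kl(r,p_1)+(1-\sigma_s)H(r).
\]
This gives (b).

Assume (b). Let $\sigma=1+s\alpha+(1-s)\nu$ and $z_s=\sum_a(p(a)^sq(a)^{1-s})^{1/\sigma}$. This sum is concave in $p$ and in $q$, so it is smallest at a pair of vertices of $\Delta$. It is at least $1$ for equal vertices because $\sigma\geq1$, and for distinct vertices because $\sigma\geq\sigma_s$. Hence $1\leq z_s\leq m$, and $r_s=(p^sq^{1-s})^{1/\sigma}/z_s$ is a probability with entries at least $\eps/m$.

Let $u(s)=\kl(r_s,p)-\alpha H(r_s)$ and $v(s)=\kl(r_s,q)-\nu H(r_s)$. Then
\[
su(s)+(1-s)v(s)=-\sigma\ln z_s\leq0 .
\]
If $u(0)\leq v(0)$, take $s=0$. If $v(1)\leq u(1)$, take $s=1$. Otherwise, by continuity, take $s$ such that $u(s)=v(s)$. In each case $u(s)$ and $v(s)$ are both nonpositive, which is (c).

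By the arithmetic-geometric mean inequality, $\sigma_s\leq\sigma_{1/2}=1+\gamma$. So $(\gamma,\gamma)$ is admissible, and every admissible pair has $\alpha+\nu\geq2\gamma$. The choices $r=p_0$ and $r=p_1$ show that $(0,D/h)$ and $(D/h,0)$ are admissible. Finally, by (b), the admissible set is closed and convex.
\end{proof}

\begin{lemma}\label{l.test}
Assume that $1+s\alpha+(1-s)\nu\leq\sigma_s$ for some $s$. For $M\geq2$, let $\tau_M$ be the tree whose internal nodes are the words $w$ such that
\[
p_0(w)>M^{-1-\alpha}\qquad\text{and}\qquad p_1(w)>M^{-1-\nu}.
\]
Give label $0$ to a past if its context $w$ satisfies $p_0(w)>M^{-1-\alpha}$, and label $1$ otherwise. Then:
\begin{itemize}
\item[(i)] $\tau_M$ has depth $L\leq C\ln M$ and at most $CM\ln M$ leaves.
\item[(ii)] Under the i.i.d.\ law $p_0$, label $1$ has probability at most $CM^{-\alpha}\ln M$. Under the i.i.d.\ law $p_1$, label $0$ has probability at most $CM^{-\nu}\ln M$.
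\item[(iii)] If $x$ has label $0$, so does $x0$.
\end{itemize}
\end{lemma}

\begin{proof}
The bound on the depth follows from $p_0(w)\leq\lambda^{|w|}$. Each internal node satisfies $R_s(w)>1/M$, so there are at most $M$ of each length. This proves (i). A leaf with label $1$ has $p_0(w)\leq M^{-1-\alpha}$, and a leaf with label $0$ has $p_1(w)\leq M^{-1-\nu}$. Summing over the leaves gives (ii).

A past has label $0$ if and only if one of its suffixes $w$ satisfies $p_0(w)>M^{-1-\alpha}$ and $p_1(w)\leq M^{-1-\nu}$. Remove the oldest letter of such a suffix and append $0$. This does not decrease $p_0(w)$ and does not increase $p_1(w)$, which proves (iii).
\end{proof}

\subsection{Additional lemmas}

\begin{lemma}\label{l.mart}
Let $Y_1,\ldots,Y_q\in\{0,1\}$ be adapted to a filtration $(\mathcal F_i)$. For $y>0$, with probability at least $1-e^{-y}$,
\[
\sum_i\E(Y_i|\mathcal F_{i-1})\leq2\sum_iY_i+2y .
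\]
\end{lemma}

\begin{proof}
We have $\E(e^{-Y_i}|\mathcal F_{i-1})\leq\exp(-\E(Y_i|\mathcal F_{i-1})/2)$. Apply Markov's inequality to the resulting supermartingale.
\end{proof}

\begin{lemma}[McDiarmid \cite{Mc89}]\label{l.mcd}
Let $F$ be a function of independent variables that changes by at most $c_z$ when the $z$th variable is changed. Then, for $y>0$,
\[
\P(F\leq\E F-y)\leq\exp\Big(-2y^2\Big/\sum_zc_z^2\Big).
\]
\end{lemma}

\end{document}
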